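# Sequential Mode Estimation with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many i.i.d. samples are needed to identify the mode of an unknown distribution $\mathcal P$ on $k$ elements, with error probability $\delta$, when the learner can keep only $S$ bits between samples. Let $p_1>p_2\ge\dots\ge p_k$ be the masses and let $\Delta_i=p_1-p_i$. We show that the optimal expected number of samples is, up to universal constant factors,
$$\left(\frac{p_1}{\Delta_2^2}+\frac1S\sum_{i\ge2}\frac{p_i}{\Delta_i^2}\log\frac{2p_1}{\Delta_i}\right)\log\frac1\delta .$$
The lower bound holds at every distribution, for every $S$ and every $\delta\le1/16$, and it extends to several passes. One algorithm, which does not know $\mathcal P$, attains it for every $S$ above a logarithmic threshold, once $\log(1/\delta)\ge\log^3(k/\Delta_2)$. The lower bound rests on a change-of-measure inequality in which all the alternative distributions share a single memory budget.

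## 1 Introduction

Finding the most frequent symbol of a stream has been studied from two sides. In sequential statistics the stream is i.i.d., memory is free, and one asks how early a learner can stop. In streaming algorithms the input is arbitrary and one asks how little memory suffices. Shah et al. (2020) draw this distinction and take the first side. Their estimator keeps a bin for each symbol it has seen, and its cost is governed by $p_1/(p_1-p_2)^2$. On a large alphabet, however, these bins may not fit in memory. A learner then has to trade samples for space, and it is no longer clear which features of the distribution matter.

We determine this trade-off for every distribution. The answer has a simple reading. Excluding element $i$ takes about $(p_1/\Delta_i^2)\log(1/\delta)$ samples, during which a counter of about $\log(2p_1/\Delta_i)$ bits is occupied. Light elements can share a counter, with element $i$ paying a fraction $p_i/p_1$ of its cost. The resulting total of bits times samples, divided by $S$, is the price of bounded memory. Our results show that no way of encoding the past improves on this by more than a constant factor.

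Our contributions are as follows. (a) We give an $S$-bit sequential estimator with this cost (Theorems 1 and 2). It has to spend as few as $O(1)$ bits on a bin, name and count included, however small $\delta$ is. (b) We bound the evidence that any $S$-bit algorithm can collect against many alternatives at once, around an arbitrary base distribution (Theorem 3). (c) We deduce the matching lower bound (Theorem 4). This also identifies the memory needed to be as fast as an unconstrained learner.

### 1.1 Related Work

For unlimited memory, Shah et al. (2020) prove a lower bound of order $(p_1/\Delta_2^2)\log(1/\delta)$ and match it up to logarithmic terms. Jain et al. (2022) obtain the optimal constant as $\delta\to0$. The sum $\sum_ip_i/\Delta_i^2$ appears in an appendix of Shah et al., for a bandit relaxation of their pairwise query model. Here a weighted form of it governs ordinary label queries.

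For arbitrary streams, heavy hitters go back to Misra and Gries (1982) and Manku and Motwani (2002). Bhattacharyya, Dey and Woodruff (2016) give optimal bit bounds. These are worst-case results, in which a longer stream does not buy a smaller memory.

The closest work concerns two particular stochastic streams. In the *needle problem* (Andoni et al. 2008; Crouch et al. 2016), one must detect an element of mass $p$ planted in a uniform distribution on a large alphabet. Lovett and Zhang (2023) showed, up to a logarithm, that $T$ samples and $S$ bits require $ST=\Omega(1/p^2)$. Braverman et al. (2024) removed the logarithm and gave a matching algorithm for most parameters. In the *coin problem*, computing the majority of $T$ fair bits takes $\Omega(\log T)$ bits, and direct sums hold (Braverman, Garg and Woodruff 2020; Braverman et al. 2024). Lower bounds for other planted and testing problems are due to Shamir (2014), Dagan and Shamir (2018), Li, Wang and Zhang (2025), Garg et al. (2026), and Kazemi and Jog (2026). We know of no earlier trade-off for mode estimation that is tight at every distribution.

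Our lower bound borrows three ideas from this literature. The information measure is a variant of those of Braverman, Garg and Woodruff (2020) and Braverman et al. (2024). Cutting the stream at random potential needles comes from the latter paper, and gaining a logarithm from dyadic time scales comes from the former. The main new step is to obtain this logarithm for relative entropy, for arbitrary masses, and for streams of any length. In a long stream an algorithm may attend to a given element only rarely, so rare events cannot be discarded as additive error.

Our algorithm uses a search tree over the alphabet (Cormode and Muthukrishnan 2005) and counters that decay as in lossy counting (Manku and Motwani 2002). Its hashed names lengthen as a candidate survives, as in Braverman, Katzman, Seidell and Vorsanger (2014). Its left-to-right priority resembles the schedules of Blelloch, Gibbons and Matias (1999).

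## 2 Problem formulation

Let $\mathcal P$ be a distribution on $[k]=\{1,\dots,k\}$, where $k\ge2$. For the analysis only, we label the elements so that $p_1>p_2\ge\dots\ge p_k$. Put $\Delta_i=p_1-p_i$, $\Delta=\Delta_2$, and
$$H=\sum_{i\ge2}\frac{p_i}{\Delta_i^2}\log\frac{2p_1}{\Delta_i},\qquad T_S(\mathcal P)=\frac{p_1}{\Delta^2}+\frac HS .$$

We use the query model QM1 of Shah et al.: the $t$-th query reveals $X_t$, where $X_1,X_2,\dots$ are i.i.d. from $\mathcal P$. An **$S$-bit estimator** has a state in $\{0,1\}^S$, where $S\ge1$. From its state and $X_t$, it either computes a new state or stops and returns an element. Computation within an update is not charged. The number of queries is denoted by $\tau$.

In the lower bound, updates may also depend on $t$ and on a random seed, at no cost in memory. Our algorithm uses only fresh coins, and it stores its clocks and its hash function within its $S$ bits.

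Since memory is finite, we fix a resolution $\gamma\in(0,1/3]$. An estimator is **$(\delta,\gamma)$-true** if it returns the mode with probability at least $1-\delta$ whenever the two largest masses differ by at least $\gamma$. A $\delta$-true estimator in the sense of Shah et al. is $(\delta,\gamma)$-true for every $\gamma$. The resolution affects only the minimum memory of our algorithm and appears in neither query bound.

Throughout, $\delta\le1/16$ and $\Delta\ge\gamma$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive universal constants that may change from line to line, while numbered constants are fixed. Appendix A lists the standard facts we use.

## 3 Mode estimation with $S$ bits

### 3.1 Algorithm

The main subroutine, a *sweep*, tries to certify that every element of a set $A$ has mass below a threshold $\theta$. The set $A$ is an interval of $[k]$ or the complement of one element. A sweep has these parameters:

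- a budget $B=2^b$, such that $\theta\in(0,1)$ is a multiple of $1/B$;
- a word length $w\ge b+\log_2k+20$;
- a capacity $s\ge2w$;
- a repetition number $m$ with $20w\le m\le4^w$.

**The tree.** Embed $[k]$ in the field with $16^w$ elements and let $h(i)=\zeta i$, where $\zeta$ is uniform among the nonzero elements. Write field elements in a binary basis and read $h(i)$ as a point of $[0,1)$ with $w$ hexadecimal digits. Then $h$ is injective. Two distinct elements share their first $e$ digits with probability at most $16^{-e}$.

Let $d$ be the least integer with $16^{-d}\le\theta$, and let $J$ be the largest with $4^J\le\theta B$. Then $d\ge1$, $J\ge0$ and $d+J\le w$. For $0\le j\le w-d$, the *nodes of level $j$* are the $16^{d+j}$ equal half-open subintervals of $[0,1)$. Nodes of level $0$ are *roots*, and each node above the last level has 16 children.

A sample $X$ *hits* node $v$ if $X\in A$ and $h(X)\in v$. Let $\mu(v)$ be the probability of a hit. Put
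$$\bar j=\min(j,J),\qquad \eta_j=\theta2^{-\bar j}/4,\qquad n_j=4^{\bar j}\lceil640/\theta\rceil .$$
Time is divided into *slots* of $mn_0$ samples.

**The tests.** A *live* node of level $j$ is undergoing one of two tests. All live nodes read the same stream.

- *Screening* has weight $w$. It reads $mn_j$ samples, which takes $4^{\bar j}$ slots. It passes if the fraction of hits is at most $\theta-\frac32\eta_j$.
- *Certification* has weight $j+1\le w$. It first waits until the number of elapsed slots is a multiple of $w4^{\bar j}$. It then reads $wm$ rounds of $n_j$ samples, which takes $w4^{\bar j}$ slots. A round is *high* if its fraction of hits is at least $\theta-\frac12\eta_j$. A counter $z_v$ starts at $0$. It becomes $z_v+1$ after a high round and $\max(z_v-1,0)$ after any other round. The test passes if $z_v\le wm/2$ at the end.

Screening is short and uses whole words. Certification is long, but a node that has passed screening typically keeps its counter near zero. The *load* is the total weight of the live nodes.

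> **Algorithm 1: Sweep$(A,\theta,m)$**
>
> Start with no live nodes and a pointer $x=0$. At each slot boundary, do the following in order.
>
> 1. A node that has just passed screening enters certification. A node that has just failed screening is *split*: it is replaced by its children, which enter screening. A node that has just passed certification is removed.
> 2. While the load exceeds $s$, *evict* the rightmost live node and move $x$ to its left endpoint.
> 3. While $x<1$ and the load is at most $s-w$, *admit* to screening the largest node with left endpoint $x$, and move $x$ to its right endpoint.
> 4. If $x=1$ and no node is live, return *clear*.
>
> Return *not clear* as soon as a certification fails, a last-level node fails screening, the counters $z_v$ sum to more than $14s$, or $5w\theta B$ slots have elapsed.

The estimator uses sweeps to estimate $p_1$, to locate a candidate, and to verify that candidate. It takes $s=\lfloor cS\rfloor$ for a small constant $c$, and $b_{\max}=\lceil\log_2(3C_2/\gamma^3)\rceil$, with $C_2$ from Lemma 3.

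> **Algorithm 2: Mode estimation with $S$ bits**
>
> Run phases $b=1,2,\dots,b_{\max}$, and then repeat phase $b_{\max}$ until an element is returned. Phase $b$ is as follows.
>
> 1. Set $B=2^b$, $w=b+\lceil\log_2(k\log\frac1\delta)\rceil+20$ and $m=20w$. Draw a new $h$.
> 2. Set $\theta_-=0$ and $\theta_+=1$. Repeat $b$ times: let $\theta=(\theta_-+\theta_+)/2$, then set $\theta_+=\theta$ if Sweep$([k],\theta,m)$ is clear, and $\theta_-=\theta$ otherwise.
> 3. Let $\theta$ be $\theta_+-8\sqrt{\theta_+/B}$, rounded down to a multiple of $1/B$. If $\theta\le0$, end the phase.
> 4. Starting from the interval $[k]$, bisect until one element $a$ remains. At each step, with $A$ the left half, keep the right half if Sweep$(A,\theta,m)$ is clear, and keep $A$ otherwise.
> 5. Let $m'=m+\lceil25\log(1/\delta)/w\rceil$. Return $a$ if its frequency in the next $wm'B$ samples is at least $\theta+\sqrt{\theta/B}$ and Sweep$([k]\setminus\{a\},\theta,m')$ is clear.

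### 3.2 Analysis

The next two lemmas describe a sweep with $h$ fixed. They are proved in Appendix B.

**Lemma 1.** *A sweep always uses $O(s)$ bits and $O(wmB)$ samples. If some $i\in A$ has $p_i\ge\theta$, the sweep is clear with probability at most $e^{-wm/25}$.*

Let $\kappa_e$ be the sum of $p_ip_{i'}$ over ordered pairs $i\ne i'$ whose hashes share their first $e$ digits, with $\kappa_e=0$ for $e\ge w$. Define
$$\Gamma_d=16^{3d}\sum_{j\ge0}(j+2)8^j\kappa_{d+j}.$$
Since $\mathbb E\kappa_e\le16^{-e}$, we have $\mathbb E\Gamma_d\le6\cdot16^{2d}$.

**Lemma 2.** *There is a constant $C_1\ge1$ with the following property. Suppose that $g_i:=\theta-p_i\ge2\sqrt{\theta/B}$ for all $i\in A$, and that*
$$G:=\frac1{\theta^2}+\Gamma_d+\sum_{i\in A}\frac{p_i}{g_i^2}\log\frac{2\theta}{g_i}\le\frac{sB}{C_1}.$$
*Then the sweep is clear with probability at least $1-2^{-w}$.*

**Lemma 3.** *Phase $b$ returns a wrong element with probability at most $\delta e^{-w}$. There is a constant $C_2$ such that it returns the mode with probability at least $0.99$ whenever $s\ge2C_1w$ and*
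$$B\ge B^*:=C_2\left(p_1/\Delta^2+H/s\right).$$

*Proof.* Suppose step 5 is reached with $a\ne1$. If $\theta\le p_1$, its sweep is clear with probability at most $e^{-wm'/25}$, by Lemma 1. If $\theta>p_1$, its frequency test passes with probability at most $e^{-wm'/3}$, by (A1). Both bounds are at most $\delta e^{-w}$.

Now let $B\ge B^*$ and put $\xi=\sqrt{p_1/B}$. For $C_2\ge34^2$ we have $34/B\le\xi\le\Delta/34$. By Markov's inequality, with probability at least $0.995$,
$$\sum_{d:\,16^d\le32/p_1}\Gamma_d\le C/p_1^2 .$$
Fix such an $h$. The sum covers the value of $d$ for every threshold $\theta\ge p_1/2$.

For $\theta\ge p_1-\Delta/2$ and $i\ge2$, we have $g_i\ge\Delta_i/2$ and $\theta/g_i=1+p_i/g_i\le2p_1/\Delta_i$. Also $H\ge(1-p_1)p_1^{-2}\log2$. Hence, apart from a possible term $i=1$,
$$G\le C(p_1^{-2}+H)\le C(1+H)\le\frac{sB}{2C_1},$$
provided $C_2$ is large. It follows that Lemma 2 applies in two cases.

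- Suppose $1\notin A$ and $p_1-\Delta/2\le\theta\le p_1$. Then $g_i\ge\Delta/2\ge2\xi\ge2\sqrt{\theta/B}$ for $i\in A$.
- Suppose $\theta\ge p_1+4\xi$. Then $g_i\ge g_1\ge4\xi$, and $4\theta/B=4\xi^2+4g_1/B\le g_1^2$. The term $i=1$ of $G$ is at most $B\log(2+\sqrt B)\le Bw\le sB/(2C_1)$.

A phase has at most $w$ sweeps. So, except with probability $w2^{-w}$, all sweeps in these two cases are clear, and no sweep with $1\in A$ and $\theta\le p_1$ is clear.

On this event, step 2 ends with $p_1\le\theta_+\le p_1+5\xi$, so that $\xi\le\sqrt{\theta_+/B}\le2\xi$. Step 3 then gives
$$p_1-\Delta/2\le p_1-17\xi\le\theta\le p_1-3\xi .$$
Therefore step 4 finds $a=1$, and the sweep in step 5 is clear. The threshold of the frequency test is at most $p_1-2\xi$, so by (A1) that test fails with probability at most $e^{-wm'}$. The failure probabilities sum to less than $0.01$. ∎

**Theorem 1.** *There is a constant $C_3$ such that Algorithm 2 is an $S$-bit $(\delta,\gamma)$-true estimator whenever*
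$$S\ge C_3\log\frac{k\log(1/\delta)}{\gamma}.\tag{1}$$

*Proof.* Outside its sweeps the algorithm stores $O(w)$ bits. By Lemma 1, it fits in $S$ bits if the constant in $s=\lfloor cS\rfloor$ is small and $s\ge2w$. For large $C_3$, condition (1) gives $s\ge2C_1w$ in every phase.

Since $H\le\Delta^{-2}\log(2/\Delta)$, we have $B^*\le3C_2/\Delta^3\le2^{b_{\max}}$. By Lemma 3, the algorithm stops almost surely, and it runs each phase fewer than two times in expectation. Its error probability is at most $\sum_{b\ge1}2\delta e^{-b-20}\le\delta$. ∎

### 3.3 Query Complexity Upper bound

**Theorem 2.** *Under condition (1), Algorithm 2 satisfies*
$$\mathbb E_{\mathcal P}[\tau]\le C\,T_S(\mathcal P)\left(\log\frac1\delta+\log^3\frac k\Delta\right).$$

*Proof.* By Lemma 1, phase $b$ uses at most $C2^b(w^3+\log\frac1\delta)$ samples. This bound grows by a factor between 2 and 3 when $b$ increases by one. From $b^*=\lceil\log_2B^*\rceil$ onwards, each phase stops with probability at least $0.99$. So the expected total is at most a constant times the bound for phase $b^*$.

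In that phase, $2^{b^*}\le CT_S(\mathcal P)$ and $w\le C(\log\frac k\Delta+\log\log\frac1\delta)$. Finally, $(\log\log\frac1\delta)^3\le C\log\frac1\delta$. ∎

### 3.4 Query Complexity Lower bound

The usual change-of-measure argument (Kaufmann, Cappé and Garivier 2016) treats one alternative distribution at a time. With bounded memory the alternatives compete, and the next theorem quantifies this. An *$r$-pass algorithm* reads $X_1,\dots,X_T$ in order $r$ times, carrying its state from each pass to the next. Let $\mathbf e_i$ denote the point mass at $i$.

**Theorem 3.** *Let $\mathcal P$ be any distribution on $[k]$ and let $\lambda_0>0$. For each $i$ in some subset of its support, choose $\lambda_i\in[\lambda_0,2/3]$ and put $\mathcal P_i=(1-\lambda_i)\mathcal P+\lambda_i\mathbf e_i$. Consider an $r$-pass algorithm with $S$ bits on $T\ge1$ i.i.d. samples, with final state $M$. Let $D_i$ be the Kullback–Leibler divergence $D(\mathrm{Law}_{\mathcal P}(M)\,\|\,\mathrm{Law}_{\mathcal P_i}(M))$. Then*
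$$\sum_i\frac{p_i}{\lambda_i^2}\log\Big(2+\frac{p_i}{\lambda_i}\Big)\,D_i\le C\,rS\Big(T+\frac1{\lambda_0}\Big).$$

The proof is in Appendix C.

**Theorem 4.** *Every $S$-bit $(\delta,\gamma)$-true estimator satisfies*
$$\mathbb E_{\mathcal P}[\tau]\ge c\,T_S(\mathcal P)\log\frac1\delta .$$

*Proof.* We may assume that the expectation is finite. Truncate the estimator at $T=\lfloor4\mathbb E_{\mathcal P}[\tau]\rfloor$. Add two absorbing states, which record that it has returned $1$ or has returned another element. This gives a one-pass algorithm with $S+1$ bits. Under $\mathcal P$ it has returned $1$ by time $T$ with probability at least $3/4-\delta\ge1/2$.

For $i\ge2$ take $\lambda_i=\min(2\Delta_i,2/3)$. Under $\mathcal P_i=(1-\lambda_i)\mathcal P+\lambda_i\mathbf e_i$, element $i$ leads all the others by at least
$$\lambda_i-(1-\lambda_i)\Delta_i\ge\min(\Delta_i,1/3)\ge\gamma .$$
So $1$ is returned with probability at most $\delta$ under $\mathcal P_i$. By data processing,
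$$D_i\ge\tfrac12\log\tfrac1\delta-\log2\ge\tfrac14\log\tfrac1\delta.\tag{2}$$

Under $\mathcal P_2$, element $2$ has mass at least $p_1/3$. Bounding relative entropy by the $\chi^2$ divergence gives
$$D(\mathcal P\|\mathcal P_2)\le\frac{3\lambda_2^2}{p_1}+\frac{\lambda_2^2}{1-\lambda_2}\le\frac{24\Delta^2}{p_1}.$$
Since $D_2\le T\,D(\mathcal P\|\mathcal P_2)$, we obtain
$$T\ge\frac{p_1}{96\Delta^2}\log\frac1\delta\ge\frac1{96\Delta}.\tag{3}$$

Now apply Theorem 3 to the elements $i\ge2$ of positive mass, with $\lambda_0=2\Delta/3$. By (3), $1/\lambda_0\le144T$. Since $\lambda_i\le2\Delta_i$,
$$\log(2p_1/\Delta_i)\le\log(2+4p_i/\lambda_i)\le2\log(2+p_i/\lambda_i).$$
With (2), this yields $H\log(1/\delta)\le CST$. Combining this with (3) proves the theorem. ∎

**Corollary.** *If (1) holds and $\log(1/\delta)\ge\log^3(k/\Delta)$, then the minimum of $\mathbb E_{\mathcal P}[\tau]$ over all $S$-bit $(\delta,\gamma)$-true estimators is $\Theta(T_S(\mathcal P)\log(1/\delta))$, with universal constants. Algorithm 2 attains this order at all such $\mathcal P$ simultaneously.*

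## 4 Discussion

### 4.1 Memory needed for the unconstrained rate

In the range of the corollary, the unconstrained rate $(p_1/\Delta^2)\log(1/\delta)$ is attainable up to constants exactly when $S=\Omega(\Delta^2H/p_1)$. This threshold depends on the whole distribution. For example, let $p_1=p\le1/4$ and $p_2=(1-\varepsilon)p$, with $\varepsilon\le1/2$ and $S\ge\log(1/\varepsilon)$.

- If all other masses are at most $p/2$, then $T_S(\mathcal P)\asymp\dfrac1{p\varepsilon^2}+\dfrac1{p^2S}$.
- If all other masses equal $p_2$, then $T_S(\mathcal P)\asymp\dfrac1{p\varepsilon^2}+\dfrac{\log(1/\varepsilon)}{p^2\varepsilon^2S}$.

The two distributions have the same unconstrained rate. For $\varepsilon=\sqrt p$, the first reaches it with the logarithmic memory in (1), while the second needs $\Omega(p^{-1}\log(1/p))$ bits.

### 4.2 Several passes

Suppose a $(\delta,\gamma)$-true estimator makes $r$ passes over a fixed number $T$ of samples. The proof of Theorem 4 gives $T\ge c\,T_{rS}(\mathcal P)\log(1/\delta)$. So in the range of the corollary, one pass with $rS$ bits needs only $O(T)$ samples in expectation.

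### 4.3 Remaining gaps

When $\log(1/\delta)<\log^3(k/\Delta)$, Theorems 2 and 4 can differ by a factor $O(\log^3(k/\Delta))$, and we do not determine the exact order. Below the memory threshold (1) we have only the lower bound. We have not optimized the constants or the time per update.

## Appendix A: Standard results

**(A1) Chernoff and Hoeffding bounds.** Let $F$ be the average of $n$ i.i.d. Bernoulli$(\mu)$ variables. Each of $\Pr(F\ge\mu+x)$ and $\Pr(F\le\mu-x)$ is at most $e^{-2nx^2}$ for $x>0$. If $\mu\le\theta$ and $x\le\theta$, each is also at most $e^{-nx^2/(3\theta)}$.

**(A2) Negative association** (Dubhashi and Ranjan 1998). Let the samples $X_t$ be independent and the sets $A_v\subseteq[k]$ disjoint. If each $f_v\ge0$ is a nondecreasing function of the indicators $(\mathbf 1\{X_t\in A_v\})_t$, then $\mathbb E\prod_vf_v\le\prod_v\mathbb Ef_v$.

**(A3) Reflected walks.** Suppose a certification counter $z$ has i.i.d. rounds, each high with probability at most $0.1$. Then $z$ is at all times stochastically dominated by the stationary law for probability $0.1$. Thus $\Pr(z\ge x)\le9^{-x}$ and $\mathbb E2^z\le8/7$.

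**(A4) Two convex functions.** Let $\psi(x)=x-1-\log x$ and $\varphi(x)=x\log x-x+1$. For $x\ge0$,
$$\psi\Big(\frac{1+2x}3\Big)\le\frac{\varphi(x)}2,\qquad(x-1)^2\le(x+2)\varphi(x).$$
In each case the right side minus the left side is convex and vanishes, with its derivative, at $x=1$. Also $\psi(x)\le\min\{2(x-1)^2,x\}$ for $x\ge1/2$, and $\psi(x)\ge x/2$ for $x\ge6$.

## Appendix B: Details in the proofs of Lemmas 1 and 2

Algorithm 1 maintains the following invariant. The live nodes are disjoint and lie in $[0,x)$, and every point of $[0,x)$ lies in a live node or in a node that has passed certification.

Each live node arises from one admission through consecutive tests. Its *age* is the number of slots since that admission, including the current slot. For a node of level $j$,
$$\text{age}\le2\cdot4^j\ \text{ in screening},\qquad\text{age}\le4w4^j\ \text{ in certification},\qquad\text{age}\le3w4^J\ \text{ always}.\tag{4}$$
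The last bound holds because there are at most $w$ levels.

### B.1 Proof of Lemma 1

A sweep reads at most $5w\theta B\cdot mn_0=O(wmB)$ samples.

*Memory.* The parameters, the hash function, the pointer and the clock take $O(w)$ bits. At most $s/w$ nodes are in screening, and each takes $O(w)$ bits.

We describe the nodes in certification relative to $x$. At most $s/w$ nodes are admitted per slot, and each moves the pointer forward by at most $16^{-d}$. By (4), a level-$j$ node in certification therefore lies in $[x-4s4^j16^{-d},x)$. This leaves at most $4s\cdot64^j$ candidates at level $j$. Given $x$, the number of sets of candidates with total weight at most $s$ is at most
$$128^s\prod_{j\ge0}\big(1+128^{-(j+1)}\big)^{4s\cdot64^j}\le128^se^{s/16}\le2^{8s}.\tag{5}$$
So the whole set takes $8s$ bits.

Each of these nodes has one bit saying whether it is still waiting. Its position within the test is then determined by the clock. It also stores its number of hits in the current round, capped at $\lceil\theta n_j\rceil\le641\cdot4^j$. These data take $O(j+1)$ bits per node, hence $O(s)$ in all. The counters $z_v$ sum to at most $14s$ and take $O(s)$ bits in unary.

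*Error.* Let $i\in A$ have $p_i\ge\theta$. By the invariant, a clear sweep has certified a node containing $h(i)$. Note that $n_j\eta_j^2\ge40\theta$. By Chebyshev's inequality and monotonicity in $\mu(v)$,
$$\Pr(\text{high})\ge0.9\ \text{ if }\mu(v)\ge\theta,\qquad\Pr(\text{high})\le0.1\ \text{ if }\mu(v)\le\theta-\eta_j.\tag{6}$$
The final counter is at least the number of high rounds minus the number of other rounds. So passing requires that at most $3/4$ of the rounds be high. For a fixed node containing $h(i)$ and a fixed starting slot, (A1) bounds this probability by $e^{-0.045wm}$. There are at most $5w^2B\le e^{2w}$ such pairs. Since $m\ge400$, the union bound gives $e^{-wm/25}$. ∎

### B.2 Proof of Lemma 2

**Step 1: the tests behave correctly.** Call a level-$j$ node *dense* if $\mu(v)>\theta-2\eta_j$, and *light* if $\mu(v)\le\theta-\eta_j$. A node can be both. For every node and starting slot, define the outcome of each test from the stream, whether or not the sweep runs that test. We require three events.

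1. Only dense nodes fail screening, and only light nodes pass it.
2. Light nodes pass certification.
3. After every sample, and for every pointer value, every disjoint set of light nodes counted in (5) has counter sum at most $14s$. Here each counter is taken to have started at the beginning of the current certification window for its level.

There are at most $2^{6w}$ pairs of a node and a slot. By (A1), (A3) and (6), events 1 and 2 fail with total probability at most
$$2^{6w}\big(e^{-3m}+9^{-wm/2}\big)\le2^{-w-1}.$$

For event 3, fix a time and a set. Each counter is a nondecreasing function of the hits to its own node, and the set has at most $s$ nodes. By (A2), (A3) and Markov's inequality, the sum exceeds $14s$ with probability at most $(8/7)^s2^{-14s}$. Counters increase at no more than $5wBm$ times, and the pointer has $16^w+1$ possible values. So there are at most $2^{8w+8s}\le2^{12s}$ cases, and event 3 fails with probability at most $2^{-s}\le2^{-w-1}$.

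Assume from now on that all three events hold. Since $4^{J+1}>\theta B$,
$$g_i\ge2\sqrt{\theta/B}\ge\theta2^{-J}\qquad(i\in A).\tag{7}$$
A last-level node contains at most one hashed element, so by (7) it is not dense. The sweep can therefore fail only by running out of time.

**Step 2: the total work.** We claim that all proper ancestors of a node that is ever live have been split. We use induction over time, and the claim is immediate for children created by a split. If a non-root node is admitted, the pointer lies in the interior of its parent. The pointer is also an endpoint of a node that was live earlier. That node must be a proper descendant of the same parent, which proves the claim.

Thus every live node is a root or a child of a dense node. Let $W$ be the sum of $(j+1)4^j$ over all roots and all children of dense nodes, where $j$ denotes the level. A dense node has $\mu(v)\ge\theta/2$, so
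$$W\le\frac{16}\theta+\frac C\theta\sum_j(j+2)4^j\sum_{i\in A}p_i\,\mathbf 1\{\text{the level-}j\text{ node containing }h(i)\text{ is dense}\}.$$

The pairs $(i,j)$ with $2^j<\theta/g_i$ contribute at most $C\theta\sum_{i\in A}p_ig_i^{-2}\log(2\theta/g_i)$.

For the other pairs, (7) gives $2\eta_j\le g_i/2$. If the node is dense, its elements other than $i$ must then have mass above $g_i/2\ge\theta2^{-j-1}$. So for these pairs the inner sum is at most $2^{j+1}\kappa_{d+j}/\theta$. Since $1/\theta\le16^d$, they contribute at most $C\theta\Gamma_d$.

Altogether $W\le C\theta G$. For large $C_1$ this gives
$$12W/s\le\theta B.\tag{8}$$

**Step 3: evictions cost only a constant factor.** Suppose the sweep runs for all $t_{\max}=5w\theta B$ slots. Let $x_t$ be the pointer during slot $t$. If $x_t<1$, the load during that slot exceeds $s-w\ge s/2$. An eviction also leaves a load above $s-w$, so no slot boundary has both an eviction and an admission. Hence nodes admitted at the start of slot $t+1$ lie in $[x_t,1)$.

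Divide the slots into consecutive *epochs*. An epoch that starts at slot $t$ ends at a slot $t'\ge t$ where the pointer attains its minimum over $[t,t_{\max}]$. Stop forming epochs as soon as this minimum equals $1$.

Consider an epoch $[t,t']$. Every node admitted after slot $t$ lies in $[x_{t'},1)$, whereas the nodes live in slot $t'$ lie in $[0,x_{t'})$. This has two consequences. The nodes live in slot $t'$ have age at least $t'-t+1$, and none of their current tests is ever started again.

Charge each of these tests its weight times $t'-t+1$. The epoch then distributes a charge of at least $s/2$ per slot. All charges to a given test of a given node go to a single execution of it. They come from disjoint epochs lying between the admission that led to this execution and its end. By (4), a level-$j$ node receives at most
$$w\cdot2\cdot4^j+(j+1)\cdot4w4^j\le6w(j+1)4^j .$$
So the epochs cover at most $12wW/s\le w\theta B$ slots, by (8).

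After the last epoch the pointer stays at $1$, and nothing is admitted after the first such slot. By (4), no node is live $3w4^J\le3w\theta B$ slots later. The sweep is thus clear within $4w\theta B$ slots, a contradiction. ∎

## Appendix C: Details in the proof of Theorem 3

By convexity of relative entropy we may fix all the randomness of the algorithm. Expectations are taken under $\mathcal P$.

### C.1 The information budget

Let $M_t^{(j)}$ be the state after $t$ samples of pass $j$. For $0\le t\le T$ put
$$Y_t=\big(M_t^{(j)},M_T^{(j)}\big)_{j=1}^r .$$
This variable takes at most $2^{2rS}$ values and determines $Y_0$ and $Y_T$. Moreover,
$$Y_u\text{ is a function of }(X_{<\ell},Y_t)\quad\text{whenever }u<\ell,\tag{9}$$
because $Y_t$ determines the initial state of every pass.

Let $\nu_t=1$ for $t<T$, and let $\nu_T=1/\lambda_0$. For $1\le\ell\le t\le T$ and $p_i>0$, define
$$\rho^i_{\ell,t}=\frac{\Pr(X_\ell=i\mid X_{<\ell},Y_t)}{p_i},\qquad I^i_{\ell,t}=p_i\,\mathbb E\varphi(\rho^i_{\ell,t}),\qquad\mathcal I_i=\sum_{\ell\le t}\nu_tI^i_{\ell,t}.$$
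Each $I^i_{\ell,t}$ is nonnegative, and $\sum_iI^i_{\ell,t}$ is the mutual information $I(X_\ell;Y_t\mid X_{<\ell})$. By the chain rule, the sum of these over $\ell$ is at most the entropy of $Y_t$. Hence
$$\sum_i\mathcal I_i\le2rS\,(T+1/\lambda_0).$$
It therefore suffices to prove, for each $i$, that
$$\log\Big(2+\frac{p_i}{\lambda_i}\Big)D_i\le C\,\frac{\lambda_i^2}{p_i}\,\mathcal I_i.\tag{10}$$
Fix $i$, drop it from $p_i$, $\lambda_i$, $\rho^i$, $I^i$ and $\mathcal I_i$, and write $Z_\ell=\mathbf 1\{X_\ell=i\}$.

### C.2 Cutting the stream

A *cut set* $\mathcal K\subseteq\{0,\dots,T\}$ contains $0$ and $T$. Consecutive elements $u<t$ of $\mathcal K$ define a *block* $(u,t]$. A *perturbation* $\mathbb Q$ with rates $q_1,\dots,q_T\in[0,2/3]$ is the product law under which $X_\ell\sim(1-q_\ell)\mathcal P+q_\ell\mathbf e_i$.

Let $D_{\mathcal K}(\mathbb Q)$ be the relative entropy of the law of $(Y_t)_{t\in\mathcal K}$ under $\mathcal P$ with respect to its law under $\mathbb Q$. If all the rates equal $\lambda$, then $D_i\le D_{\mathcal K}(\mathbb Q)$ by data processing.

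**Lemma 4.** *For a block $\beta=(u,t]$, let $\Lambda_\beta$ be the likelihood ratio of its samples under $\mathbb Q$ against $\mathcal P$, and let $R_\beta=\mathbb E[\Lambda_\beta\mid Y_u,Y_t]$. Then $D_{\mathcal K}(\mathbb Q)=\sum_\beta\mathbb E\psi(R_\beta)$.*

*Proof.* Fix a value $y=(y_t)_{t\in\mathcal K}$ of positive probability. Let $E_\beta$ be the set of contents of $\beta$ that, in every pass, take the state recorded in $y_u$ to the state recorded in $y_t$. By induction over passes and blocks, the event $\{(Y_t)_{t\in\mathcal K}=y\}$ is the product of the sets $E_\beta$. Its likelihood ratio is therefore $\prod_\beta\mathbb E[\Lambda_\beta\mid E_\beta]$.

Apply the same observation to the cut set $\{0,u,t,T\}$. It shows that, given $Y_u=y_u$ and $Y_t=y_t$, the block has its original law conditioned on $E_\beta$. So the likelihood ratio equals $\prod_\beta R_\beta$. Finally, $\mathbb ER_\beta=1$ gives $\mathbb E[-\log R_\beta]=\mathbb E\psi(R_\beta)$. ∎

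**Lemma 5.** *If all the rates of $\mathbb Q$ are at most $q$, then*
$$D_{\mathcal K}(\mathbb Q)\le\frac{2q}p\sum_{\ell\le t}\big(q+\mathbf 1\{t\in\mathcal K\}\big)I_{\ell,t}.$$

*Proof.* Mark each position $\ell$ independently with probability $3q_\ell/2$. Given the marks, let $\mathbb Q'$ have rate $2/3$ at marked positions and rate $0$ elsewhere. Let $\mathcal K'=\mathcal K\cup\{\ell-1:\ell\text{ is marked}\}$. The average of $\mathbb Q'$ over the marks is $\mathbb Q$. By convexity and data processing, $D_{\mathcal K}(\mathbb Q)$ is at most the average of $D_{\mathcal K'}(\mathbb Q')$.

Apply Lemma 4 to $\mathcal K'$. Only the first position of a block can be marked, and a block with no mark contributes zero. If $\beta=(\ell-1,t]$ and $\ell$ is marked, then $\Lambda_\beta=(1+2Z_\ell/p)/3$. By (9), Jensen's inequality and (A4),
$$\mathbb E\psi(R_\beta)\le\mathbb E\psi\Big(\frac{1+2\rho_{\ell,t}}3\Big)\le\frac{I_{\ell,t}}{2p}.$$
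Such a block occurs only if $\ell$ is marked and either $t\in\mathcal K$ or $t+1$ is marked. This has probability at most $\frac{3q}2\big(\frac{3q}2+\mathbf 1\{t\in\mathcal K\}\big)$. Summing over $\ell\le t$ proves the lemma. ∎

Taking $\mathcal K=\{0,T\}$ and $q=\lambda$ gives $D_i\le4\lambda^2\mathcal I/p$. This proves (10) whenever $\varepsilon:=\lambda/p$ exceeds a fixed positive constant. From now on we assume that $\varepsilon$ is smaller than a suitable universal constant.

### C.3 The logarithmic factor

We show that information about samples of age about $n$ must pay for all of $D_i$, and that this happens separately at each of $\Theta(\log(1/\varepsilon))$ scales $n$.

Let $n$ be a power of two such that $N:=np$ satisfies
$$\varepsilon^{-1/2}\le N\le\frac1{2\varepsilon}.\tag{11}$$
Let $\mathcal K$ consist of $0$, $T$ and the intermediate times in a uniformly random residue class modulo $n$. All blocks have length at most $n$. Since $n\le1/(2\lambda)\le\nu_T$,
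$$\Pr(t\in\mathcal K)\le\nu_t/n\qquad(1\le t\le T).\tag{12}$$

Fix $\mathcal K$ and a block $(u,t]$. Write $\mathcal F=\sigma(Y_u,Y_t)$ and $\omega=\varepsilon^{1/4}$. With all sums over $\ell$ running through the block, define
$$\Lambda_\ell=\prod_{u<\ell'\le\ell}\big(1+\varepsilon(Z_{\ell'}-p)\big),\qquad\alpha_{\ell,t}=\sqrt{\frac{t-\ell+1}n}+\omega,$$
$$U=\sum_\ell\frac{Z_\ell}{\alpha_{\ell,t}},\qquad V=\sum_\ell\frac{\Lambda_{\ell-1}^2(Z_\ell+2p)}{\alpha_{\ell,t}},$$
where $\Lambda_u=1$. Then $\Lambda_t$ is the likelihood ratio of the block under $\mathcal P_i$. Put $R=\mathbb E[\Lambda_t\mid\mathcal F]$.

We have $\omega\le\alpha_{\ell,t}\le2$ and $\sum_\ell p/\alpha_{\ell,t}\le2N$. Consequently
$$R\ge(1-\lambda)^n\ge\tfrac12,\qquad\Lambda_\ell\le e^{2\varepsilon U},\qquad V\le e^{4\varepsilon U}(U+4N).\tag{13}$$

**The main term.** Telescoping $\Lambda_t-1$ and using (9), we get
$$R-1=\varepsilon\sum_\ell\mathbb E\big[\Lambda_{\ell-1}\,p(\rho_{\ell,t}-1)\mid\mathcal F\big].$$
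By (A4), $p^2(\rho-1)^2\le p\varphi(\rho)\,(p\rho+2p)$. We apply the Cauchy–Schwarz inequality with weights $\alpha_{\ell,t}$, and use (9) again to replace $p\rho_{\ell,t}$ by $Z_\ell$. This gives
$$(R-1)^2\le\varepsilon^2\,\mathbb E[V\mid\mathcal F]\sum_\ell\alpha_{\ell,t}\,\mathbb E\big[p\varphi(\rho_{\ell,t})\mid\mathcal F\big].\tag{14}$$

**Rare events.** The factor $\mathbb E[V\mid\mathcal F]$ is usually $O(N)$. When it is much larger, the memory holds strong evidence for a more visible perturbation, and Lemma 5 limits such evidence.

Let $\mathbb Q^*$ have rate $q_\ell=p\omega/(2\alpha_{\ell,t})\le p/2$ at each position $\ell$ of each block $(u,t]$. Let $\Lambda^*$ be its likelihood ratio on our block, and put $R^*=\mathbb E[\Lambda^*\mid\mathcal F]$. On $[0,1/2]$ we have $1-x\ge e^{-2x}$ and $1+x\ge e^{x/2}$. Hence
$$\Lambda^*\ge\prod_\ell(1-q_\ell)(1+q_\ell Z_\ell/p)\ge\exp(\omega U/4-2\omega N).$$

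If $U\le16N$, then $\varepsilon U\le8$, and (13) gives $V\le CN$ and $\Lambda_t\le C$.

If $U>16N$, then $\Lambda^*\ge e^{\omega U/8}$ and $U\ge16\varepsilon^{-1/2}$. For small $\varepsilon$ we have $4\varepsilon\le\omega/16$, and so
$$\max(V,\Lambda_t)\le2Ue^{4\varepsilon U}\le2Ue^{-\omega U/16}\Lambda^*\le32\varepsilon^{-1/2}\exp(-\varepsilon^{-1/4})\,\Lambda^*\le\varepsilon^3\Lambda^*.$$

Combining the two cases and conditioning on $\mathcal F$,
$$\mathbb E[V\mid\mathcal F]\le CN+\varepsilon^3R^*,\qquad R\le C+\varepsilon^3R^*.$$
Where $\varepsilon^3R^*\le1$, we use $\psi(R)\le2(R-1)^2$ together with (14). Where $\varepsilon^3R^*>1$, (A4) gives $\psi(R)\le R\le C\varepsilon^3R^*\le C\varepsilon^3\psi(R^*)$. Taking expectations,
$$\mathbb E\psi(R)\le C\varepsilon^2N\sum_\ell\alpha_{\ell,t}I_{\ell,t}+C\varepsilon^3\,\mathbb E\psi(R^*).\tag{15}$$

**Summing over blocks and scales.** Sum (15) over the blocks. By Lemma 4, the left sides sum to at least $D_i$, and the terms $\mathbb E\psi(R^*)$ sum to $D_{\mathcal K}(\mathbb Q^*)$.

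Now average over $\mathcal K$. By Lemma 5 with $q=p/2$, together with (12) and $1/n\le p$, the average of $D_{\mathcal K}(\mathbb Q^*)$ is at most $2p\mathcal I$. Using (12) for the main term as well, we obtain
$$D_i\le C\varepsilon^2p\Bigg(\sum_{\substack{\ell\le t\\ t-\ell+1\le n}}\nu_t\sqrt{\frac{t-\ell+1}n}\;I_{\ell,t}+(\omega+\varepsilon)\,\mathcal I\Bigg).$$

Sum this over the $\Theta(\log(1/\varepsilon))$ powers of two allowed by (11). For fixed $\ell$ and $t$, the square roots form a geometric series with sum less than $4$. Also $(\omega+\varepsilon)\log(1/\varepsilon)\le C$. Therefore
$$D_i\log\frac1\varepsilon\le C\varepsilon^2p\,\mathcal I=C\,\frac{\lambda^2}p\,\mathcal I .$$
This proves (10), and with it Theorem 3. ∎
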